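# HOPS: Exact Temporal Batching for Memory-Based Dynamic Graph Neural Networks, and a Spectral Law for I.I.D. Event Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory-based dynamic graph neural networks (MDGNNs) lose information when dependent events are processed in parallel. This effect, called temporal discontinuity, limits the temporal batch size. We determine how many events per round can be processed without it. For every batch, the exact memories can be computed in $H$ rounds of message exchange, where $H$ is the length of the longest time-respecting walk. For worst-case models and features, no method with black-box access to the message function can use fewer rounds, even to approximate the memories. Our main theorem evaluates $H$ when the endpoints of events are drawn independently from an **arbitrary** distribution on pairs of vertices. If $\lambda$ is the largest eigenvalue of the matrix of pair probabilities, the long-run number of rounds per event lies between $\lambda/32$ and $\mathrm e\lambda$. It equals $(\mathrm e-o(1))\lambda$ when every row of the matrix has Euclidean norm $o(\lambda)$. The best possible number of events per round on such streams is therefore $\Theta(1/\lambda)$. With $n$ equally active users and Zipf item popularity, this exceeds the limit of conflict-free batching by a factor $\Omega(\sqrt n)$.

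## 1 INTRODUCTION

An MDGNN keeps a memory vector at each vertex of a dynamic graph. When two vertices interact, each sends the other a message, and both update their memories (Kumar et al., 2019; Rossi et al., 2020). This recurrence is sequential, while efficient training requires many events to be handled at once.

Su, Zou and Wu (2024) formalized the conflict. They call an event *pending* on an earlier one if the two share a vertex. Processing such events together causes *temporal discontinuity*. Their method, PRES, predicts and corrects the resulting error, and tolerates batches up to four times larger in experiments. Later methods tolerate larger batches still. These results leave a basic question open: **how large can a temporal batch be with no discontinuity, and which property of the data sets the limit?**

Counting pending events suggests that the busiest vertex sets the limit. But consider an item visited by $b$ distinct users. Every event is pending on all earlier ones, yet two exchanges suffice. First, all users send their messages, and the item runs its own recurrence over them. Then the item sends each user the message for the appropriate moment. A further exchange is needed only when information moves across a further event. The relevant quantity is thus the length of the longest time-respecting walk.

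The main difficulty is to determine this length on heterogeneous data. Counting walks bounds it by an eigenvalue, but such bounds can be far from the truth on graphs with hubs. We show that here the bound is tight up to an absolute constant for every distribution of interactions.

Our contributions are the following.

- We prove a **spectral law** for i.i.d. event streams (Theorem 2). The longest time-respecting walk grows at a rate between $\lambda/32$ and $\mathrm e\lambda$, with no condition on degrees, density or expansion. When all rows of the matrix are small compared with $\lambda$, the constant tends to $\mathrm e$ (Theorem 3).
- We show that the length of this walk is a **lower bound on the number of rounds** of every black-box method, for every sequence of endpoints and for worst-case models and features (Theorem 1). Prediction and correction cannot save a single round in this model.
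- We give a schedule, **HOPS**, that attains this bound and reproduces sequential processing exactly (Proposition 1). For gated affine memories it takes linear work and logarithmic depth per round, after one pass of preprocessing.

## 2 RELATED WORK

**Temporal Batching in MDGNNs.** The t-batch algorithm of Kumar et al. (2019) is exact because it never groups two events that share a vertex. Rossi et al. (2020) observe that dependence between vertices is what prevents one from running a separate recurrent network at each vertex. Many later methods accept stale memories and control or repair the error. Examples are DistTGL (Zhou et al., 2023), MSPipe (Sheng et al., 2024), PRES, Cascade (Dai et al., 2025) and AnchorRM (Gharwi et al., 2026). We know of no earlier matching upper and lower bounds on the number of rounds.

**Parallel Evaluation of Recurrences.** Affine recurrences can be evaluated by prefix scans (Blelloch, 1990; Martin and Cundy, 2018). Solving each subsystem over a time window and then exchanging trajectories is the idea of waveform relaxation (Lelarasmee et al., 1982). HOPS combines these ideas with a schedule that computes each message once. Theorem 1 adapts the hidden-chain construction from parallel optimization (Nemirovski, 1994; Woodworth et al., 2018).

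**Long Increasing Walks.** Graham and Kleitman (1973) showed that every edge ordering of a graph has an increasing trail at least as long as the average degree. Angel et al. (2020) obtained the length $(\mathrm e+o(1))np$ for a randomly ordered $G(n,p)$ with $np\gg\log n$. Broutin et al. (2023) treated $np$ of order $\log n$. Burova et al. (2026) and Burova and Calvillo (2026) study increasing paths in block models and in graphon models with continuous positive kernels. These models exclude the highly unequal degrees that matter for batching, which Theorem 2 allows.

For ballistic deposition on a finite graph, Braun (2020), building on Atar et al. (2001), gives a spectral upper bound on the growth rate. That model has no matching lower bound: on an $n$-vertex star its rate is of order $\log n/\log\log n$, while the spectral radius is of order $\sqrt n$. Our upper bound is the usual first-moment estimate, and the new part is the lower bound. It uses a second moment, as in oriented percolation (Cox and Durrett, 1983), at a scale chosen in the spirit of bootstrap arguments for the lace expansion (Slade, 2006).

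## 3 PRELIMINARY AND BACKGROUND

**Event Streams.** Let $V$ be a finite vertex set. A batch $B=(e_1,\dots,e_b)$ is a chronological sequence of events. Each $e_t$ is a pair of distinct vertices and carries a feature $x_t$, which may include time information.

**Memory-based Dynamic Graph Neural Networks.** Vertex $v$ has initial memory $s_v(0)$. At an event $e_t=\{u,v\}$,

$$
m_{u\to v}(t)=\mathrm{msg}\big(s_u(t-1),x_t\big),\qquad s_v(t)=\mathrm{mem}\big(s_v(t-1),m_{u\to v}(t)\big),\tag{1}
$$

and likewise with $u$ and $v$ exchanged. All other memories are unchanged. Messages that also read the receiver's memory fit this form, because that dependence can be moved into $\mathrm{mem}$. Model parameters are fixed during a batch.

The model is *scannable* if

$$\mathrm{mem}(s,m)=a(m)\odot s+g(m)$$

for some functions $a$ and $g$. The functions $a$, $g$ and $\mathrm{msg}$ may all be nonlinear.

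**Rounds.** In one *round*, a method submits a list of inputs to $\mathrm{msg}$ and receives the values. Standard training spends one round on each temporal batch. A *black-box method* knows the batch, the features, the initial memories and $\mathrm{mem}$, but learns about $\mathrm{msg}$ only through its rounds. It may be randomized, may submit arbitrary predicted memories, and may compute without limit between rounds.

**Random Streams.** Theorems 2 and 3 use the following model.

**Assumption 1.** The pairs $e_1,e_2,\dots$ are independent, with $\mathbb P(e_t=\{u,v\})=W_{uv}=W_{vu}$ and $W_{uu}=0$.

Let $\lambda$ be the largest eigenvalue of $W$, which is also its operator norm. Let $d_u=\sum_vW_{uv}$ be the probability that an event involves $u$. Then $\sum_ud_u=2$ and $0<\lambda\le\max_ud_u\le1$.

### 3.1 Pending Depth and Hop Depth

**Definition 1 (Pending Depth).** $D(B)$ is the largest $k$ for which there are times $t_1<\dots<t_k$ with $e_{t_i}\cap e_{t_{i+1}}\ne\emptyset$ for all $i<k$.

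A schedule is *conflict-free* if it processes each event strictly after those on which it is pending. Such a schedule needs at least $D(B)$ steps. Under Assumption 1, $\mathbb E D(B)\ge b\max_ud_u$.

**Definition 2 (Hop Depth).** A *temporal walk* of length $k$ consists of vertices $v_0,\dots,v_k$ and times $t_1<\dots<t_k$ with $e_{t_i}=\{v_{i-1},v_i\}$. Vertices and pairs may repeat. $H(B)$ is the greatest length of a temporal walk in $B$.

Always $H(B)\le D(B)$. In the example of the introduction, $H(B)=2$ and $D(B)=b$.

## 4 THEORETICAL ANALYSIS OF TEMPORAL BATCHING

We first show that hop depth constrains every black-box method.

**Theorem 1.** *Fix the endpoints of a batch $B$ and write $H=H(B)$. Let $Q\ge1$, $\delta\in(0,1)$ and $q=\lceil8\ln(2QH^2/\delta)\rceil$. There are binary event features, a vertex $v$, and a random scannable MDGNN with memories in $\mathbb R^q$ and a ReLU message network, such that:*

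1. *the first coordinate of $s_v(b)$ is $\pm1$ with probability at least $1-\delta$;*
2. *every black-box method using fewer than $H$ rounds, with at most $Q$ inputs per round, finds the sign of that coordinate with probability at most $\frac12+\delta$.*

The proof is in Appendix B. The memory dimension is only logarithmic in the number of evaluations. Section 5 shows that $H$ rounds always suffice, so it remains to determine $H$.

Write $H_b=H(e_1,\dots,e_b)$. Hop depth is subadditive under concatenation of batches. Under Assumption 1, the subadditive ergodic theorem (Kingman, 1968) therefore gives

$$
\frac{H_b}{b}\longrightarrow\gamma:=\inf_{b\ge1}\frac{\mathbb EH_b}{b}\qquad\text{almost surely.}\tag{2}
$$

Thus $1/\gamma$ is the best long-run number of events per round.

**Theorem 2 (Spectral Law).** *Under Assumption 1, for every $W$,*

$$
\frac{\lambda}{32}\le\gamma\le\mathrm e\lambda .
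$$

*In particular, $\mathbb EH_b\ge\lambda b/32$ for every $b$. Moreover, with $J_0=\lceil2\log_2(2/\lambda)\rceil$,*

$$
\mathbb P\Big(\frac{\lambda b}{512}\le H_b\le6\lambda b\Big)\ge1-3\exp\Big(-\frac{\lambda b}{1024J_0}\Big).\tag{3}
$$

The proof is in Appendix C. None of the bounds depends on the number of vertices.

The obstacle to the lower bound is that long walks must reuse vertices, so they overlap heavily. A large expected number of walks then need not imply that one exists. We let the matrix select a scale at which the overlaps can be controlled. We increase $\sigma$ until some entry of some power $(\sigma W)^k$ first reaches the Catalan number $C_k$. At that moment, every shorter detour between two overlapping walks is bounded by a Catalan number. The Catalan recursion sums all overlap patterns at the cost of a factor two. This yields two vertices that are joined by a fast walk with probability at least $1/2$. By time reversal, a walk can then travel back and forth between them indefinitely.

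For a broad class of distributions we can identify the constant. Define

$$
\kappa(W)=\frac1\lambda\max_u\Big(\sum_vW_{uv}^2\Big)^{1/2}\in(0,1].
$$

**Theorem 3.** *For every $\eta>0$ there is $\kappa_0>0$ such that, under Assumption 1, every $W$ with $\kappa(W)\le\kappa_0$ satisfies*

$$(\mathrm e-\eta)\lambda\le\gamma\le\mathrm e\lambda.$$

The proof is in Appendix D. Some restriction is necessary, because a single repeated pair has $\gamma=\lambda=1$.

The spectral law also survives bounded drift and dependence.

**Corollary 1.** *Let $W$ be a matrix as in Assumption 1, and let $0<\alpha\le1\le\alpha'$. Suppose that a stream satisfies*

$$\alpha W_{uv}\le\mathbb P(e_t=\{u,v\}\mid e_1,\dots,e_{t-1})\le\alpha'W_{uv}\quad\text{for all }t,u,v.$$

*Then, almost surely, every limit point of $H_b/b$ lies in $[\alpha\lambda/32,\ \mathrm e\alpha'\lambda]$.*

## 5 HOP-ORDERED SCAN (HOPS) METHOD

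HOPS has two components: a labeling that depends only on the endpoints of the events, and an execution phase that alternates message exchanges with local updates.

### 5.1 Hop Levels

Set $h_v(0)=0$ for all $v$. At an event $e_t=\{u,v\}$, set

$$
h_v(t)=\max\{h_v(t-1),\ h_u(t-1)+1\},\tag{4}
$$

and likewise for $u$. Other levels are unchanged. This takes one pass of $O(b)$ integer operations, and the result can be reused in every epoch.

### 5.2 Exchange and Scan

For $r=1,\dots,\max_vh_v(b)$, perform two steps.

1. **Exchange.** Compute in parallel all messages $m_{u\to v}(t)$ with $h_u(t-1)=r-1$.
2. **Scan.** In parallel over $v$, apply in chronological order the updates of $v$ at those of its events $t$ with $h_v(t)=r$.

The two messages of one event may fall in different rounds, and a vertex may absorb many messages in one round. These two freedoms allow HOPS to use fewer than $D(B)$ rounds.

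### 5.3 Theoretical Discussion of HOPS

**Proposition 1.** *For every model (1) and every batch, HOPS computes all memories exactly in $H=H(B)$ rounds, using $2b$ messages and $2b$ memory updates. If the model is scannable, the execution phase takes $O(b)$ work and $O(H\log(2b/H))$ parallel depth. Here a vector operation or an evaluation of $\mathrm{msg}$, $a$ or $g$ counts as one step.*

The proof is in Appendix A.

**Exactness.** HOPS evaluates the same function of the parameters as sequential processing. It therefore produces the same batch loss and the same gradient.

**Complexity.** Under Assumption 1, and with the probability in (3), HOPS averages at least $1/(6\lambda)$ events per round. On the same event, Theorem 1 shows that no black-box method that is reliable for all scannable models and features averages more than $512/\lambda$. For a memory that is not scannable, such as a standard GRU, HOPS still needs only $H$ exchanges, but each vertex performs its local updates sequentially.

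## 6 EXAMPLES

The following examples are analytic. We report no experiments.

**Popular Items.** Each event joins one of $n$ equally active users to an independently chosen item, where item $i$ has probability $\pi_i$. Then $\lambda=\|\pi\|_2/\sqrt n$, while $\max_ud_u\ge\|\pi\|_\infty$. If $\pi_i\propto i^{-\zeta}$ for a fixed $\zeta>1/2$, the ratio $\|\pi\|_2/\|\pi\|_\infty$ is bounded. In the long run, HOPS then uses a factor $\Omega(\sqrt n)$ fewer rounds than any conflict-free schedule.

**Regular Graphs.** Let events be uniform on the edges of a $\Delta$-regular graph with $n$ vertices. Then $\lambda=2/n$ and $\kappa(W)=\Delta^{-1/2}$. As $\Delta\to\infty$, the optimal number of events per round is $(1+o(1))\,n/(2\mathrm e)$, whatever the structure of the graph.

**Many Scales.** Let $W_{uv}=c/\sqrt{uv}$ for distinct $u,v\in\{1,\dots,n\}$, where $c$ normalizes the distribution. Every subgraph has average weighted degree at most $4c$. Every star has spectral radius at most $c\sqrt{1+\ln n}$. Yet $\lambda\ge c(\ln n-1)$. Neither a single hub nor the Graham–Kleitman bound accounts for the hop depth in this case.

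**One-way Messages.** The symmetry of (1) is essential. Suppose instead that each event sends only $u\to v$, with probability $1-\varepsilon$, or only $v\to u$, with probability $\varepsilon$. The spectral radius is $\sqrt{\varepsilon(1-\varepsilon)}$, but walks grow at rate at most $2\varepsilon$.

## 7 CONCLUSION

In the black-box model, the worst-case number of rounds needed to remove temporal discontinuity from a batch is its hop depth. On i.i.d. streams, one eigenvalue determines the long-run hop depth up to an absolute constant. The intrinsic temporal batch size is then $\Theta(1/\lambda)$, and HOPS attains it.

**Limitations and Future Work.** Theorem 1 is a worst-case statement, and particular models, such as contractive ones, may admit good approximations in fewer rounds. The spectral law does not cover burstiness beyond Corollary 1. We also do not analyze how less frequent parameter updates affect optimization. Finally, the best constant in the lower bound of Theorem 2 lies between $1/32$ and $1$, and we leave open whether $\gamma\ge\lambda$ always holds.

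## REFERENCES

- O. Angel, A. Ferber, B. Sudakov, V. Tassion. Long monotone trails in random edge-labellings of random graphs. *Combin. Probab. Comput.* 29, 2020.
- R. Atar, S. Athreya, M. Kang. Ballistic deposition on a planar strip. *Electron. Commun. Probab.* 6, 2001.
- G. Blelloch. Prefix sums and their applications. Technical report, Carnegie Mellon University, 1990.
- G. Braun. On the growth of a ballistic deposition model on finite graphs. arXiv:2001.09836, 2020.
- N. Broutin, N. Kamčev, G. Lugosi. Increasing paths in random temporal graphs. arXiv:2306.11401, 2023.
- S. Burova, F. Calvillo. Temporal inhomogeneous random graphs. arXiv:2611.32717, 2026.
- S. Burova, G. Lugosi, G. Perarnau. The temporal stochastic block model. arXiv:2606.09488, 2026.
- J. T. Cox, R. Durrett. Oriented percolation in dimensions $d\ge4$: bounds and asymptotic formulas. *Math. Proc. Cambridge Philos. Soc.* 93, 1983.
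- Y. Dai, X. Tang, Y. Zhang. Cascade: a dependency-aware efficient training framework for temporal graph neural networks. *ASPLOS*, 2025.
- H. Gharwi, K. Shu, Y. Dai. AnchorRM: parallel intra-batch state reconstruction with anchor-based residual memory for temporal graph neural networks. arXiv:2610.27558, 2026.
- R. Graham, D. Kleitman. Increasing paths in edge ordered graphs. *Period. Math. Hungar.* 3, 1973.
- J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *J. Roy. Statist. Soc. B* 30, 1968.
- S. Kumar, X. Zhang, J. Leskovec. Predicting dynamic embedding trajectory in temporal interaction networks. *KDD*, 2019.
- G. Last, M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
- E. Lelarasmee, A. Ruehli, A. Sangiovanni-Vincentelli. The waveform relaxation method for time-domain analysis of large scale integrated circuits. *IEEE Trans. CAD* 1, 1982.
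- E. Martin, C. Cundy. Parallelizing linear recurrent neural nets over sequence length. *ICLR*, 2018.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity* 10, 1994.
- E. Rossi et al. Temporal graph networks for deep learning on dynamic graphs. arXiv:2006.10637, 2020.
- G. Sheng et al. MSPipe: efficient temporal GNN training via staleness-aware pipeline. arXiv:2402.15113, 2024.
- G. Slade. *The Lace Expansion and its Applications*. Springer, 2006.
- J. Su, D. Zou, C. Wu. PRES: toward scalable memory-based dynamic graph neural networks. *ICLR*, 2024.
- B. Woodworth et al. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. *NeurIPS*, 2018.
- H. Zhou et al. DistTGL: distributed memory-based temporal graph neural network training. arXiv:2307.07649, 2023.

## A PROOF OF PROPOSITION 1

By induction on $t$ in (4), $h_v(t)$ is the greatest length of a temporal walk that ends at $v$ and uses only the first $t$ events. Hence $\max_vh_v(b)=H$.

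We claim that after round $r$, all memories with $h_v(t)\le r$ and all messages with $h_u(t-1)\le r-1$ are known exactly. For $r=0$, the condition $h_v(t)=0$ means that $v$ has had no event, so $s_v(t)=s_v(0)$.

Assume the claim for $r-1$. The exchange in round $r$ reads only memories of level $r-1$, which are known. Since $h_v$ is nondecreasing, the updates of $v$ with $h_v(t)=r$ are consecutive among its updates. The memory preceding them has level below $r$ and is known. By (4), each of their messages satisfies $h_u(t-1)\le r-1$, so it is available after the exchange. This proves the claim. Each message and each update is computed once.

For a scannable model, the updates are maps $s\mapsto a\odot s+g$. These are closed under composition, and one composition costs $O(1)$ vector operations. A prefix scan evaluates $N$ consecutive updates with $O(N)$ work and $O(1+\log N)$ depth (Blelloch, 1990). If round $r$ contains $N_r$ updates, then $\sum_rN_r=2b$. By concavity, the total depth is

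$$O\Big(\sum_{r=1}^H\log(2+N_r)\Big)=O\big(H\log(2b/H)\big).\qquad\blacksquare$$

## B PROOF OF THEOREM 1

**The instance.** Fix a longest temporal walk, with vertices $v_0,\dots,v_H$ and times $t_1<\dots<t_H$. Set $x_t=1$ at these times and $x_t=0$ otherwise, and let $v=v_H$. Draw $z_0,\dots,z_H$ independently and uniformly from $\{\pm1\}^q$. Every initial memory equals $z_0$.

Let $\bar s$ denote $s$ with each coordinate clipped to $[-1,1]$, and define

$$
f_i(s)=\sum_{j=1}^{i}\max\Big\{0,\ \frac2q\langle z_{j-1},\bar s\rangle-1\Big\}\,z_j .
$$

Clipping can be expressed by ReLUs, so $f_H$ is a ReLU network. Take

$$\mathrm{msg}(s,x)=(f_H(s),x),\qquad \mathrm{mem}\big(s,(y,x)\big)=(1-x)s+xy.$$

This model is scannable. If $y$ is independent of $z_j$, Hoeffding's inequality gives

$$
\mathbb P\big(\langle z_j,\bar y\rangle>q/2\big)\le\mathrm e^{-q/8}.\tag{5}
$$

**The true memory.** Except with probability $H^2\mathrm e^{-q/8}$, we have $\langle z_i,z_j\rangle\le q/2$ for all $0\le i<j<H$. Then $f_H(z_{j-1})=z_j$ for $1\le j\le H$. Memories change only at the times $t_j$, so induction gives $s_{v_j}(t_j)=z_j$. In particular, $s_v(b)=z_H$.

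**The method's output.** Consider a simulated run in which round $i$ is answered with $f_i$ in place of $f_H$. The inputs submitted in round $i$ depend only on $z_0,\dots,z_{i-1}$ and the method's randomness. For such an input $y$, we have $f_H(y)=f_i(y)$ unless $\langle z_j,\bar y\rangle>q/2$ for some $i\le j<H$. By (5), the real and simulated runs coincide except with probability $QH^2\mathrm e^{-q/8}$.

With at most $H-1$ rounds, the simulated output is independent of $z_H$. It matches the first coordinate of $z_H$ with probability at most $1/2$. The two exceptional events have total probability at most $2QH^2\mathrm e^{-q/8}\le\delta$. $\blacksquare$

## C PROOF OF THEOREM 2

### C.1 Upper Bound

For $k\ge2$ we have $\mathbf 1^\top W^k\mathbf 1=d^\top W^{k-2}d\le4\lambda^{k-2}$. A union bound over the times and vertices of a walk gives

$$
\mathbb P(H_b\ge k)\le\binom bk\mathbf 1^\top W^k\mathbf 1\le\Big(\frac2\lambda\Big)^2\Big(\frac{\mathrm e\lambda b}{k}\Big)^k.\tag{6}
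$$

For any $\eta>0$, the right side tends to zero when $k=\lceil(1+\eta)\mathrm e\lambda b\rceil$ and $b\to\infty$. Hence $\gamma\le\mathrm e\lambda$.

### C.2 Two Lemmas

For the lower bound, let the events arrive at the times of an independent Poisson process of rate one. Each pair $\{u,v\}$ then occurs according to an independent Poisson process of rate $W_{uv}$. By (2), the hop depth of the interval $[0,T]$, divided by $T$, tends to $\gamma$ almost surely.

**Lemma 1.** *Suppose that $[0,T]$ contains a temporal walk of length $k$ from $u$ to $v$ with probability $p$. Then the hop depth of $[0,NT]$ stochastically dominates $k\cdot\mathrm{Bin}(N,p)$. In particular, $\gamma\ge pk/T$.*

*Proof.* Reversing time preserves the law of the process, so a walk of length $k$ from $v$ to $u$ also exists with probability $p$. Start at $u$ and consider $N$ successive intervals of length $T$. In each interval, follow a walk of length $k$ to the other endpoint if there is one, and otherwise stay in place. If $u=v$, the walk is closed. Given the past, each interval succeeds with probability $p$. $\blacksquare$

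The next lemma bounds $p$ from below. Let $\sigma>0$, and let $\varphi$ be a positive sequence with $\varphi(0)=1$. Suppose that $k\ge1$ and $u,v\in V$ satisfy

$$
\sigma^j(W^j)_{yz}\le\varphi(j)\quad\text{for all }y,z\in V\text{ and }j\le k,\qquad \sigma^k(W^k)_{uv}=\varphi(k).\tag{7}
$$

Divide a time interval into consecutive *slots*. Slot $i$ has length $\theta_i\sigma$, where $\theta_i\ge1$, and an integer *quota* $\ell_i\ge1$. The quotas sum to $k$. Split $[k]=\{1,\dots,k\}$ into consecutive sets $P_i$ of sizes $\ell_i$, and put

$$
w_i(a)=\begin{cases}1,&a=0,\\ 4^{\ell_i}\,\ell_i!,&0<a<\ell_i,\\ 2\,\ell_i!/\theta_i^{\ell_i},&a=\ell_i.\end{cases}
$$

A *gap* of $I\subseteq[k]$ is a maximal nonempty run of consecutive integers in $[k]\setminus I$. Define

$$
S=\sum_{I\subseteq[k]}\ \prod_iw_i(|I\cap P_i|)\prod_{G\text{ gap of }I}\varphi(|G|).\tag{8}
$$

**Lemma 2.** *Under (7), the interval contains a temporal walk of length $k$ from $u$ to $v$ with probability at least $\varphi(k)/S$.*

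*Proof.* We use the factorial moment formula for a Poisson process (Last and Penrose, 2017, Chapter 4). It states that the expected sum of a nonnegative function over tuples of distinct points equals its integral against the product of the intensity measures.

Let $Z$ count the temporal walks from $u$ to $v$ that take exactly $\ell_i$ steps in slot $i$, for every $i$. With $A=\prod_i\theta_i^{\ell_i}/\ell_i!$,

$$
\mathbb EZ=(W^k)_{uv}\prod_i\frac{(\theta_i\sigma)^{\ell_i}}{\ell_i!}=A\,\varphi(k).
$$

Now $Z^2$ counts ordered pairs $(\omega,\omega')$ of such walks. Let $I\subseteq[k]$ be the set of steps at which $\omega'$ uses an event of $\omega$, and put $a_i=|I\cap P_i|$. The events of $\omega$ and the remaining events of $\omega'$ are all distinct, so the formula applies. Fix $I$ and the vertices and times of $\omega$. We bound the integral over $\omega'$ in three steps.

*Shared events.* In slot $i$, choose which $a_i$ events of $\omega$ are shared and the direction in which $\omega'$ crosses each. Chronological order assigns these events to the steps in $I\cap P_i$. There is one choice if $a_i=0$, and there are at most $4^{\ell_i}$ choices in general. If $a_i=\ell_i$, there are at most two, because the first direction determines the others.

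*Vertices.* These choices, together with $u$ and $v$, fix the first and last vertex of every gap. By (7), summing the product of rates over the interior vertices of a gap $G$ gives at most $\sigma^{-|G|}\varphi(|G|)$.

*Times.* The unshared events in slot $i$ are ordered in time. Their times therefore range over a set of volume at most $(\theta_i\sigma)^{\ell_i-a_i}/(\ell_i-a_i)!$.

The powers of $\sigma$ cancel, since $\sum_G|G|=\sum_i(\ell_i-a_i)$. The remaining factor from slot $i$ is at most $w_i(a_i)\,\theta_i^{\ell_i}/\ell_i!$. Summing over $I$ and integrating over $\omega$ gives $\mathbb EZ^2\le AS\,\mathbb EZ$. By the Cauchy–Schwarz inequality,

$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{\varphi(k)}S.\qquad\blacksquare$$

### C.3 Lower Bound

Let $\mu_j$ be the largest entry of $W^j$, and let $\xi$ be a nonnegative unit eigenvector for $\lambda$. Then $\lambda\|\xi\|_1=d^\top\xi\le2$, and $\lambda^j=\xi^\top W^j\xi\le\mu_j\|\xi\|_1^2$. Hence

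$$
(\lambda/2)^2\lambda^j\le\mu_j\le\lambda^j.\tag{9}
$$

The Catalan numbers satisfy $C_0=1$, $C_j\le4^j$ and $C_j=\sum_{i=0}^{j-1}C_iC_{j-1-i}$ for $j\ge1$. Fix $J\ge1$ and set

$$
\sigma=\min_{1\le j\le J}\Big(\frac{C_j}{\mu_j}\Big)^{1/j}\le\frac4\lambda\Big(\frac2\lambda\Big)^{2/J}.\tag{10}
$$

The inequality follows from (9) with $j=J$. Let $k$ attain the minimum, and choose $u,v$ with $(W^k)_{uv}=\mu_k$. Then (7) holds with $\varphi(j)=C_j$.

Take $k$ slots, each with $\ell_i=1$ and $\theta_i=4$, so that $w_i(1)=1/2$. Write $S_j$ for the sum (8) with $j$ such slots, and $S_0=1$. Either $I$ is empty or it has a smallest element $i+1$. Therefore

$$
S_j=C_j+\frac12\sum_{i=0}^{j-1}C_i\,S_{j-1-i}.
$$

Induction and the Catalan recursion give $S_j\le2C_j$. By Lemma 2, an interval of length $T=4\sigma k$ contains a walk of length $k$ from $u$ to $v$ with probability at least $1/2$.

Lemma 1 now gives $\gamma\ge1/(8\sigma)$. Letting $J\to\infty$ in (10) yields $\gamma\ge\lambda/32$. The bound on $\mathbb EH_b$ follows from (2).

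### C.4 Finite Batches

We may assume $\lambda b\ge64J_0$, since otherwise the right side of (3) is negative. Take $J=J_0$ in (10). Then $\sigma\le8/\lambda$ and $T\le32J_0/\lambda\le b/2$. The number of complete intervals of length $T$ in $[0,b/2]$ is

$$N=\Big\lfloor \frac b{2T}\Big\rfloor\ge \frac b{4T}\ge\frac{\lambda b}{128J_0}.$$

By Lemma 1 and Hoeffding's inequality, except with probability $\mathrm e^{-N/8}$, the interval $[0,b/2]$ contains a walk of length at least

$$\frac{kN}4\ge\frac{b}{64\sigma}\ge\frac{\lambda b}{512}.$$

That interval contains more than $b$ events with probability at most $(\mathrm e/4)^{b/2}\le\mathrm e^{-b/6}$. Finally, (6) gives $\mathbb P(H_b\ge6\lambda b)\le2^{J_0-6\lambda b}$. Each of these three error probabilities is at most $\exp(-\lambda b/(1024J_0))$. This proves (3). $\blacksquare$

### C.5 Proof of Corollary 1

By successive conditioning, (6) holds with an extra factor $(\alpha')^k$. The Borel–Cantelli lemma gives the upper bound.

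For the lower bound, write each conditional law as a mixture that gives weight $\alpha$ to $W$. The stream can then be generated so that each step, independently with probability $\alpha$, makes a fresh draw from $W$. These draws form a subsequence of density $\alpha$ that satisfies Assumption 1. Deleting events cannot increase hop depth, so Theorem 2 gives the claim. $\blacksquare$

## D PROOF OF THEOREM 3

Only the lower bound remains. We apply Lemma 2 with a smaller sequence $\varphi$ and with many steps per slot.

**Constants.** Put $c_j=C_j/4^j$. This sequence decreases and is asymptotic to $j^{-3/2}/\sqrt\pi$. Its convolution with itself satisfies

$$
(c*c)_j=4c_{j+1}\le4c_j.\tag{11}
$$

Fix an integer $\ell\ge2$ and define

$$
\theta=(4\,\ell!)^{1/\ell},\qquad\rho=2^{-1/\ell},\qquad K=2\cdot4^\ell\ell!,\qquad L=\sup_{j\ge0}\frac{\rho^j}{c_j},\qquad R=16K^2L.
$$

These constants are finite and depend only on $\ell$. By Stirling's formula, $\ell/\theta\to\mathrm e$ as $\ell\to\infty$. Let $\beta\ge4$ and $0<\varepsilon\le1/(2R)$.

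**The scale.** Set $\varphi(0)=1$ and $\varphi(j)=\varepsilon c_j$ for $j\ge1$, and let

$$\sigma=\inf_{j\ge1}\big(\varphi(j)/\mu_j\big)^{1/j}.$$

By (9), the terms tend to $1/\lambda$. They are smaller than $1/\lambda$ once $\varphi(j)<(\lambda/2)^2$. The infimum is therefore attained at some $k$, and $\sigma<1/\lambda$. Choosing $u,v$ with $(W^k)_{uv}=\mu_k$ gives (7).

The entry $(W^k)_{uv}$ is the inner product of a row of $W$ with a column of $W^{k-1}$. Hence $\mu_k\le\kappa(W)\lambda^k$, and

$$
\varepsilon c_k=\sigma^k\mu_k\le\kappa(W).\tag{12}
$$

For fixed $\varepsilon$, it follows that $k\to\infty$ as $\kappa(W)\to0$, uniformly in $W$.

**The slots.** For $k\ge2$, write $k=N\ell+r$ with $2\le r\le\ell+1$. Use, in this order:

- one slot of quota $1$ and length $\beta\sigma$;
- $N$ slots of quota $\ell$ and length $\theta\sigma$;
- $r-1$ slots of quota $1$ and length $\beta\sigma$.

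Their total length is

$$
T\le\frac1\lambda\Big(\frac{\theta k}{\ell}+(\ell+1)\beta\Big).\tag{13}
$$

**The weights.** In a slot of quota $\ell$, we have $w_i(\ell)=1/2=\rho^\ell$, and $w_i(a)\le K\rho^a$ for $0<a<\ell$. In a slot of quota $1$, we have $w_i(1)=2/\beta\le(4/\beta)\rho\le\rho$.

If $0<|I\cap P_i|<\ell_i$, then $P_i$ contains an endpoint of a gap. When $I$ has $n$ gaps, there are at most $2n$ such slots. Consequently

$$
\prod_iw_i(|I\cap P_i|)\le K^{2n}\rho^{|I|}.\tag{14}
$$

If $I$ contains $1$ or $k$, the right side may be multiplied by $4/\beta$.

**The sum.** A set $I$ with $n\ge1$ gaps is determined by $2n+1$ nonnegative lengths with sum $k$. These are the lengths of the gaps and of the runs of $I$ before, between and after them. Bound the factor $\rho^j$ of each run by $Lc_j$, and apply (11) $2n$ times. By (14), the sets with $n$ gaps contribute to $S$ at most

$$
K^{2n}\varepsilon^nL^{n+1}4^{2n}c_k=L(R\varepsilon)^nc_k.
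$$

We now divide (8) by $\varphi(k)=\varepsilon c_k$ and distinguish four cases.

- The empty set contributes $1$.
- A nonempty set with exactly one gap contains $1$ or $k$. These sets contribute at most $4LR/\beta$.
- Sets with at least two gaps contribute at most $L\sum_{n\ge2}R^n\varepsilon^{n-1}\le2LR^2\varepsilon$.
- The set $[k]$ contributes at most $\rho^k/(\varepsilon c_k)$.

Lemmas 1 and 2, together with (13), give

$$
\frac\gamma\lambda\ \ge\ \Big(1+\frac{4LR}\beta+2LR^2\varepsilon+\frac{\rho^k}{\varepsilon c_k}\Big)^{-1}\Big(\frac\theta\ell+\frac{(\ell+1)\beta}{k}\Big)^{-1}.
$$

Choose $\ell$ so that $\ell/\theta>\mathrm e-\eta/2$. Next choose $\beta$ large and $\varepsilon$ small, so that the limit of the right side as $k\to\infty$ exceeds $\mathrm e-\eta$. By (12), a sufficiently small $\kappa_0$ then forces $k$ to be large enough that $\gamma\ge(\mathrm e-\eta)\lambda$. $\blacksquare$
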